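# Why does proper betting work? A proof from one affine function

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who beats a prediction market's prices still has to choose a bet. Gu, Kagan, Sun, Wu and Xu (2026) proved that a "proper" bet turns an advantage under any strictly proper scoring rule into expected profit, given enough liquidity. They also proved that essentially no other strategy does so. This note gives simpler proofs of both theorems. The forecaster's score advantage is an affine function of the true distribution, and its slope is the proper bet. Expanding this function at the market price gives the profit decomposition immediately. Expanding it at the forecast gives uniqueness, through one explicit ground truth that defeats a rival strategy. Neither proof uses convex analysis or differentiability.

## 1 Introduction

Accuracy in a prediction market is measured by a scoring rule, but money is made by holding contracts. Under a market scoring rule the two coincide by design: a trader is paid the improvement in score produced by her report (Hanson, 2003). An order book makes no such promise, and familiar bets such as Kelly's can lose money for a forecaster who is more accurate than the market.

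Gu et al. (2026) restored the connection for general price-impact functions. Their main theorem is the following.

**Theorem** (informal; see Theorem 1). *The expected profit of the proper bet is the forecaster's score advantage, plus a Bregman divergence, minus slippage. An advantage therefore yields a profit whenever the divergence covers the slippage.*

They pair it with a converse.

**Theorem** (informal; see Theorem 2). *If a strategy profits whenever the forecaster has the advantage, then its direction approaches that of the proper bet as the forecast approaches the price.*

**The contribution of this note** is a simpler route to both statements. Let $f(\mathbf r)$ be the score advantage of the forecast $\mathbf p$ over the price $\mathbf q$ when the truth is $\mathbf r$. The function $f$ is affine, and properness says exactly that $f(\mathbf q)\le 0\le f(\mathbf p)$. The first inequality drives the first theorem, and the second drives the second.

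The original proof of the main theorem is already short. It invokes the convex representation of proper rules, verifies an outcome-by-outcome lemma by a four-line calculation, and takes expectations. Here the calculation is replaced by evaluating $f$ at one point, and no representation theorem is needed.

The saving is larger for uniqueness. The original proof extracts convergent subsequences, treats two outcomes separately, chooses a separating vector, and passes to the limit in a Bregman expansion. A revised version of the paper sketches a more geometric argument. That sketch uses the decomposition lemma to describe all ground truths favorable to the forecaster, bounds the distance from $\mathbf q$ to this set, and then argues about angles. Both arguments work outward from the price $\mathbf q$, where the forecaster is behind and a deficit must be overcome. We start from $\mathbf p$, where there is no deficit, and write down the counterexample directly.

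### 1.1 Additional related work

**Proper scoring rules.** The view of an expected score as an affine function of the truth goes back to McCarthy (1956) and Savage (1971); see also Gneiting and Raftery (2007). Without slippage, the profit decomposition is the three-point identity for Bregman divergences (Chen and Teboulle, 1993). The fact behind that identity, that a difference of two divergences with a common first argument is affine in that argument, is folklore. We claim no novelty for it, and our proof does not assume the identity.

**Prediction markets.** Score differences are the payoffs in Hanson's mechanism. Chen and Vaughan (2010) relate that mechanism to cost-function market makers, and Frongillo and Waggoner (2017) study score differences as contracts modulo cash. Example 1 and Remark 1 borrow this viewpoint.

**Betting strategies.** Henzi and Ziegel (2022, Theorem 3.1) characterize the e-values that test one binary forecast against another as one plus a multiple of the score difference. This is a close relative of the uniqueness theorem. The theorems proved below are due to Gu et al. Their revised version also announces a linear rate in the uniqueness theorem, and notes the value of $f(\mathbf q)$ as a consequence of the decomposition. We use that value to derive the decomposition.

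## 2 Preliminaries

**Notation.** There are $K\ge2$ outcomes. We write $\Delta$ for the probability simplex, $\mathbf 1_y$ for its $y$-th vertex, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$.

**Prediction markets.** We use the model of Gu et al. A position $\mathbf s\in\mathbb R^K$ pays $s_y$ if outcome $y$ occurs. The quoted price is $\mathbf q\in\Delta$. Price impact is a map $\rho:\mathbb R^K\to\Delta$ with $\rho(\mathbf 0)=\mathbf q$ and $(\rho(\mathbf s)-\rho(\mathbf s'))\cdot(\mathbf s-\mathbf s')\ge0$ for all $\mathbf s,\mathbf s'$. The *liquidity loss* and the *expected profit* under a ground truth $\mathbf p^*\in\Delta$ are

$$
L_\rho(\mathbf s;\mathbf q)=\int_0^1(\rho(t\mathbf s)-\mathbf q)\cdot\mathbf s\,dt,
\qquad
\pi(\mathbf s,\mathbf p^*)=\mathbf s\cdot(\mathbf p^*-\mathbf q)-L_\rho(\mathbf s;\mathbf q).
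$$

Monotonicity makes the integrand nonnegative, so $L_\rho\ge0$. A market is *frictionless* if $L_\rho=0$. A position is *riskless* if it is a multiple of $\mathbf 1$.

**Scoring rules.** A scoring rule assigns a real number $S(\mathbf x,y)$ to a report $\mathbf x$ and an outcome $y$. Reports, including forecasts and prices, range over $\Delta$. For rules such as the logarithmic score, they range over its relative interior. Put $S(\mathbf x;\mathbf r)=\sum_y r_yS(\mathbf x,y)$. The rule is *proper* if $S(\mathbf x;\mathbf r)\le S(\mathbf r;\mathbf r)$ for all reports $\mathbf x,\mathbf r$. It is *strictly proper* if equality forces $\mathbf x=\mathbf r$.

A *potential* for $S$ is a function $G$, with a vector $\nabla G(\mathbf x)$ for each report, such that $S(\mathbf x,y)=G(\mathbf x)+\nabla G(\mathbf x)\cdot(\mathbf 1_y-\mathbf x)$. Equivalently,

$$
S(\mathbf x;\mathbf r)=G(\mathbf x)+\nabla G(\mathbf x)\cdot(\mathbf r-\mathbf x)\qquad\text{for all }\mathbf r\in\Delta. \tag{1}
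$$

Gu et al. take $G$ convex, with $\nabla G$ its gradient or a subgradient. We use only (1), so every such choice is covered. The *Bregman divergence* is

$$
D_G(\mathbf q,\mathbf p)=G(\mathbf q)-G(\mathbf p)-\nabla G(\mathbf p)\cdot(\mathbf q-\mathbf p).
$$

## 3 A short theory of proper betting

An example shows the mechanism.

**Example 1** (Buying the score difference). Take the numbers from Example 3 of Gu et al.: $\mathbf p=(0.9,0.1)$, $\mathbf q=(0.5,0.5)$, $\mathbf p^*=(0.6,0.4)$, and the quadratic rule $S(\mathbf x,y)=-\|\mathbf 1_y-\mathbf x\|^2$. Consider the position that pays $S(\mathbf p,y)-S(\mathbf q,y)$, namely $(0.48,-1.12)$. Its expected payout is the score gap, $-0.16$. Its cost at the quoted price is the score gap that would arise if the market were right, $-0.32$. The frictionless profit is therefore $0.16$. The cost is negative because of properness, and its magnitude is the divergence $\|\mathbf p-\mathbf q\|^2$.

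**Definition 1** (Gu et al.). The *proper bet* is $\mathbf s_G(\mathbf p,\mathbf q)=\nabla G(\mathbf p)-\nabla G(\mathbf q)$. A strategy $\mathbf s(\mathbf p,\mathbf q)$ is *robustly profitable* if its expected profit is positive whenever $\mathbf p\ne\mathbf q$ and $S(\mathbf p;\mathbf p^*)\ge S(\mathbf q;\mathbf p^*)$.

Given $\mathbf p$ and $\mathbf q$, write $\mathbf s^*=\mathbf s_G(\mathbf p,\mathbf q)$ and

$$
f(\mathbf r)=S(\mathbf p;\mathbf r)-S(\mathbf q;\mathbf r).
$$

By (1), $f$ is affine with slope $\mathbf s^*$. That is, for any base point $\mathbf a\in\Delta$,

$$
f(\mathbf p^*)=f(\mathbf a)+\mathbf s^*\cdot(\mathbf p^*-\mathbf a). \tag{2}
$$

We use (2) with $\mathbf a=\mathbf q$ and then with $\mathbf a=\mathbf p$.

### 3.1 Robust profitability: expand at the price

**Theorem 1** (Gu et al., Theorem 1). *Let $S$ be strictly proper with potential $G$. For all $\mathbf p,\mathbf q,\mathbf p^*$ and every price-impact function,*

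$$
\pi(\mathbf s^*,\mathbf p^*)=\underbrace{S(\mathbf p;\mathbf p^*)-S(\mathbf q;\mathbf p^*)}_{\text{score gap}}+D_G(\mathbf q,\mathbf p)-L_\rho(\mathbf s^*;\mathbf q). \tag{3}
$$

*If $D_G(\mathbf q,\mathbf p)\ge L_\rho(\mathbf s^*;\mathbf q)$, a positive score gap gives a positive profit. If this inequality is strict for all $\mathbf p\neq\mathbf q$, as it is in a frictionless market, proper betting is robustly profitable.*

*Proof.* By (1), $f(\mathbf q)=-D_G(\mathbf q,\mathbf p)$. So (2) with $\mathbf a=\mathbf q$ reads

$$
\mathbf s^*\cdot(\mathbf p^*-\mathbf q)=f(\mathbf p^*)+D_G(\mathbf q,\mathbf p).
$$

Subtracting the liquidity loss gives (3). The remaining claims follow from (3), since strict properness says that $f(\mathbf q)<0$ for $\mathbf p\ne\mathbf q$. ∎

**Remark 1** (No representation theorem is needed). Every scoring rule satisfies (1) trivially with $G(\mathbf x)=S(\mathbf x;\mathbf x)$ and $\nabla G(\mathbf x)=(S(\mathbf x,y))_{y}$. With this choice, the proper bet is the score difference $(S(\mathbf p,y)-S(\mathbf q,y))_y$ of Example 1. By (1), any other potential changes the bet only by a riskless position.

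**Remark 2** (Scope of the identity). The proof of (3) does not use properness. Taking $\mathbf p^*=\mathbf 1_y$ gives the outcome-by-outcome lemma from which Gu et al. derive their empirical, bid–ask and multi-period corollaries. If $G$ is defined off the simplex, the same proof covers prices $\mathbf q\notin\Delta$, with (1) as the definition of $S(\mathbf x;\mathbf r)$ there.

### 3.2 Essential uniqueness: expand at the forecast

Define the *direction* of a position by $\hat{\mathbf s}=P\mathbf s/\|P\mathbf s\|$, with $\hat{\mathbf s}=\mathbf 0$ if $\mathbf s$ is riskless. Positive rescaling and adding multiples of $\mathbf 1$ leave the direction unchanged.

**Definition 2.** A strategy $\mathbf s$ is *essentially different* from $\mathbf s_G$ if there are an interior price $\mathbf q$, a number $\epsilon>0$, and forecasts $\mathbf p_t\to\mathbf q$ such that, for every $t$, the bet $\mathbf s_G(\mathbf p_t,\mathbf q)$ is not riskless and

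$$
\|\hat{\mathbf s}(\mathbf p_t,\mathbf q)-\hat{\mathbf s}_G(\mathbf p_t,\mathbf q)\|\ge\epsilon .
$$

This comparison of normalized positions is the one used in the original proof, and it is the formal definition in the revised paper. For strictly proper $S$, the condition "not riskless" just means $\mathbf p_t\ne\mathbf q$, because $\mathbf s^*\cdot(\mathbf p-\mathbf q)=f(\mathbf p)-f(\mathbf q)>0$ for $\mathbf p\ne\mathbf q$. For merely proper $S$, it excludes only pairs where $f$ is constant. Such an $f$ is zero, so neither report can outperform the other.

**Theorem 2** (Gu et al., Theorem 2). *Let $S$ be proper and let $\mathbf s$ be essentially different from $\mathbf s_G$. Then there are $\mathbf p,\mathbf q,\mathbf p^*$ with $S(\mathbf p;\mathbf p^*)>S(\mathbf q;\mathbf p^*)$ at which $\mathbf s(\mathbf p,\mathbf q)$ has nonpositive expected profit in every market, including a frictionless one. The profit is strictly negative unless $\mathbf s(\mathbf p,\mathbf q)$ is riskless.*

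The exception for riskless positions appears in the revised paper. It is necessary, since never betting earns exactly zero.

*Proof.* Take $\mathbf q$ and $\mathbf p=\mathbf p_t$ from Definition 2, and set

$$
\mathbf u=\hat{\mathbf s}_G(\mathbf p,\mathbf q),\qquad \mathbf w=\hat{\mathbf s}(\mathbf p,\mathbf q),\qquad d=\|\mathbf u-\mathbf w\|,\qquad m=\min_k p_k .
$$

Since $d\ge\epsilon$ and $\mathbf p_t$ tends to the interior point $\mathbf q$, we can fix $t$ so large that

$$
\|\mathbf p-\mathbf q\|<md/2. \tag{4}
$$

Choose the ground truth

$$
\boxed{\ \mathbf p^*=\mathbf p+\frac md\,(\mathbf u-\mathbf w).\ }
$$

The displacement from $\mathbf p$ has length $m$ and coordinate sum zero, so $\mathbf p^*\in\Delta$.

*The forecaster wins.* Properness gives $f(\mathbf p)\ge0$. Also $\mathbf u\cdot\mathbf w<1$, because $\mathbf w$ is zero or a unit vector other than $\mathbf u$. By (2) with $\mathbf a=\mathbf p$,

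$$
f(\mathbf p^*)=f(\mathbf p)+\frac md\,\|P\mathbf s^*\|\,(1-\mathbf u\cdot\mathbf w)>0 .
$$

*The bet does not.* If $\mathbf s=\mathbf s(\mathbf p,\mathbf q)$ is riskless, then $\mathbf s\cdot(\mathbf p^*-\mathbf q)=0$. Otherwise $\mathbf u$ and $\mathbf w$ are both unit vectors, so $\mathbf w\cdot(\mathbf u-\mathbf w)=-d^2/2$. By (4),

$$
\frac{\mathbf s\cdot(\mathbf p^*-\mathbf q)}{\|P\mathbf s\|}
=\mathbf w\cdot(\mathbf p-\mathbf q)-\frac{md}{2}
\le\|\mathbf p-\mathbf q\|-\frac{md}{2}<0 .
$$

Liquidity loss can only lower the profit. ∎

### 3.3 Implications

#### 3.3.1 An explicit rate

The proof uses the sequence $\mathbf p_t$ only to obtain (4). It therefore gives a bound at each pair, with a constant that does not depend on the scoring rule.

**Corollary 1.** *If $S$ is strictly proper and $\mathbf s$ is robustly profitable, then for every price $\mathbf q$ and interior forecast $\mathbf p\ne\mathbf q$,*

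$$
\|\hat{\mathbf s}(\mathbf p,\mathbf q)-\hat{\mathbf s}_G(\mathbf p,\mathbf q)\|\le\frac{2\|\mathbf p-\mathbf q\|}{\min_k p_k}.
$$

*Proof.* Otherwise (4) holds, and the boxed ground truth contradicts robust profitability. ∎

#### 3.3.2 Properness characterized by profitability

The characterization in Gu et al. also follows at once. We include it for completeness.

**Proposition 1** (Gu et al.). *A scoring rule is strictly proper if and only if some strategy is robustly profitable in a frictionless market.*

*Proof.* For a strictly proper rule, apply Theorem 1 with the potential of Remark 1. Conversely, every position earns zero when $\mathbf p^*=\mathbf q$. A robustly profitable strategy can therefore exist only if $S(\mathbf p;\mathbf q)<S(\mathbf q;\mathbf q)$ for all $\mathbf p\ne\mathbf q$, which is strict properness. ∎

## 4 Conclusion

Both theorems of Gu et al. come from the two inequalities that properness places on one affine function. The market wins if its price is the truth. The score difference therefore has negative cost, which is the Bregman term in the profit. The forecaster wins if her forecast is the truth, and she keeps winning as the truth moves in any direction favorable to the proper bet. Near the market price, one such move defeats any strategy that points elsewhere.
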